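# Finding the Most Informative Data Source Is as Hard as Learning Every Witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of naming the most informative of $K$ heterogeneous data sources. Each source is a pair of unknown distributions, and its value is the integral probability metric (IPM) between them over a class $\mathcal G$ of bounded functions. The active test of Hsu and Shekhar ranks sources by learning a witness function on each one and averaging its payoffs. A ranking needs only one number per source, and a number can be much cheaper to estimate than a function. We ask whether some class $\mathcal G$ allows the sources to be ranked much faster than their witnesses can be learned.

We show that, in the worst case, no class does. Let $n_{\mathcal G}(L)$ be the number of samples needed to bring the regret per round down to the order of $L$. With sub-optimality gap at least $L$ and error probability $\alpha$, the minimax expected stopping time is of order $K\big(n_{\mathcal G}(L)+L^{-2}\log(1/\alpha)\big)$, up to a constant rescaling of $L$ and a factor $\log^4 n_{\mathcal G}$ in the first term. The converse rests on a theorem that holds for every bounded IPM: no estimator of the distance from $n$ pairs improves, by more than a universal constant, on the uniform convergence rate at $n\log^4 n$ pairs. Such bounds were known for particular metrics, including total variation, Wasserstein and Besov distances. Our proof uses no geometry of $\mathcal G$.

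## I. Introduction

A decision-maker with several data sources gains by directing samples to the best one, an idea that goes back to Chernoff [1]. Hsu and Shekhar [2] brought it to nonparametric two-sample testing, within the betting framework of [3]. Their policy favors the source whose learned witness has the largest average payoff, and its guarantees depend on the regret of the witness learner. They conclude by suggesting a best-arm identification problem for such time-varying rewards.

Later work does not determine the cost of this problem. Sandoval, Waudby-Smith and Jordan [4] obtain optimal multi-armed tests with finite-dimensional bets, and note that their analysis does not cover witness estimation. Ramdas [5] attains the optimal growth rate for one source. Degenne and Serré [6] characterize identification at a fixed instance as the error probability vanishes, a regime that hides any cost not growing with $\log(1/\alpha)$. Upper bounds for arms ranked by general functionals appear in [7].

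Consider a platform that has detected a difference between two versions of its product and now wants to know which user segment is most affected. It has no use for a classifier on each segment, so it is natural to look for a shortcut. Shortcuts exist in related problems. On $m$ symbols, detecting a difference takes about $m^{2/3}$ samples, whereas learning it takes about $m$ [8]. Under assumptions on the covariates, the accuracy of the best linear predictor can be estimated long before that predictor can be learned [9]. Our question is *whether the sources can be ranked without paying for their witnesses*.

Our main result is that, for every bounded class, the worst-case saving is at most polylogarithmic. First, the running average used in [2], with a follow-the-leader learner, is a nearly minimax estimator of the distance. Second, a procedure that learns all $K$ witnesses before comparing them is nearly minimax for identification. Third, no selection policy can concentrate on the best source much earlier.

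The closest results concern individual metrics: total variation [10], [11], Wasserstein distances [12], Besov IPMs [13], and kernel MMD [14]. A binary class restricted to a shattered set gives exactly total variation, so that case reduces to [10]; see [15] for related reductions. This argument fails for real-valued classes. Such a class may contain a small cube without inducing the $\ell_1$ norm, and enlarging a class can make its IPM easier to estimate.

Our lower bound uses moment-matched priors and Poisson sampling, following [16], [17], [10], [18]. These arguments normally evaluate the functional under two priors, which we cannot do for an arbitrary norm. We instead build a chain of priors that turns many small perturbations into a few large ones while nearly preserving their total variance. At one end the norm measures the regret, and at the other it is small because $\mathcal G$ is bounded. Some link must therefore change the norm substantially, and every link can be rescaled to be statistically invisible.

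We are not aware of an earlier lower bound that matches the uniform convergence rate, up to logarithms, for all bounded IPMs.

## II. Problem Formulation

We write $[K]=\{1,\dots,K\}$ with $K\ge2$. The point mass at $x$ is $\delta_x$, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. The positive constants $c,C,n_0$ are universal, and $c,C$ may change between occurrences.

### A. Statistical model

A *source* is a pair $\nu=(P,Q)$ of distributions on a measurable space $\mathcal X$. Sampling it returns a fresh pair $(X,Y)\sim P\times Q$. An *instance* is a list $\nu_1,\dots,\nu_K$ of sources, with no restriction on their distributions.

### B. Distance measure and individual regret

Let $\mathcal G$ be a class of measurable functions $g:\mathcal X\to[-1/2,1/2]$.

**Assumption 1.** $\mathcal G$ is countable and closed under negation.

**Assumption 2.** $\sup_{g\in\mathcal G}\sup_{x,x'}\big(g(x)-g(x')\big)=1$.

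Countability only serves measurability, since adding pointwise limits of sequences does not change the distance. Assumption 2 is a choice of units. Any class with a nonconstant member satisfies it after recentering each function and rescaling the class.

For a finite signed measure $\xi$, define the seminorm $\|\xi\|=\sup_{g\in\mathcal G}\int g\,d\xi$. The distance of a source is $D(\nu)=\|P-Q\|$. As in [2], $a^*$ is the source with the largest distance, and the sub-optimality gap is
$$r=D(\nu_{a^*})-\max_{k\ne a^*}D(\nu_k).$$

On a given source, a prediction strategy chooses $g_s\in\mathcal G$ before seeing the $s$-th pair. Its running average and individual regret after $n$ pairs are
$$\hat\mu_n=\frac1n\sum_{s=1}^n\big(g_s(X_s)-g_s(Y_s)\big),\qquad R_n=n\big(\|P_n-Q_n\|-\hat\mu_n\big),$$
where $P_n,Q_n$ are the empirical measures. If $P=Q$, every strategy has $\mathbb E\hat\mu_n=0$. Hence
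$$\rho_n:=\sup_{P=Q}\mathbb E\|P_n-Q_n\|$$
is a regret per round that no strategy can avoid. Lemma 1 shows that it is attainable on all sources, up to a constant. We define the *learning time*
$$n_{\mathcal G}(u):=\min\{n\ge1:\rho_n\le u\},\qquad \min\emptyset=\infty .$$

### C. Source selection, stopping time, and performance measure

**Definition 1 (Identification procedure).** At time $t$, a procedure selects a source $A_t\in[K]$, using past data and private randomness, and observes one pair from it. At a stopping time $\tau$ it outputs $\hat a\in[K]$. It is *$(L,\alpha)$-correct* if $\mathbb P(\tau<\infty,\ \hat a=a^*)\ge1-\alpha$ on every instance with $r\ge L$.

As in [2], the bound $L$ is known. Our performance measure is
$$T^*(K,L,\alpha):=\inf_{(L,\alpha)\text{-correct}}\ \sup_{r\ge L}\ \mathbb E[\tau].$$
We also use the minimax error of estimating one distance from $n$ pairs,
$$\mathcal E_n:=\inf_{\hat D}\sup_\nu\mathbb E|\hat D-D(\nu)|.$$

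We first describe an oracle that is given the witnesses. We then remove this knowledge and show that the resulting cost is essentially unavoidable.

## III. Oracle Procedure

Suppose that we are given $g_1,\dots,g_K\in\mathcal G$, and that $g_{a^*}$ has mean payoff at least $D(\nu_{a^*})-L/2$ on source $a^*$. Treat $g_k(X)-g_k(Y)$ as the reward of source $k$. Every other source has mean reward at most $D(\nu_{a^*})-L$, whatever its function.

This is an ordinary bandit with gap at least $L/2$. Median elimination [19] with accuracy $L/4$ finds $a^*$ with $O(KL^{-2}\log(1/\alpha))$ samples, regardless of $\mathcal G$. Any dependence of $T^*$ on the class is therefore the price of not knowing the witnesses.

## IV. Main Results

### A. Proposed procedure

1. Draw $n_1=n_{\mathcal G}(L/16)+\lceil256L^{-2}\log(2/\alpha)\rceil$ pairs from each source.
2. For each $k$, choose $\hat g_k\in\mathcal G$ whose average payoff on these pairs is within $L/8$ of the supremum.
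3. On fresh pairs, run the oracle procedure with $\hat g_1,\dots,\hat g_K$ and error probability $\alpha/2$.

The analysis of this procedure is standard. Our contribution is the converse.

### B. Main theorems

We begin with three lemmas, proved in Appendix B. The first collects standard facts about $\rho_n$.

**Lemma 1 (Regret and the running average).**

(a) The sequence $\rho_n$ is nonincreasing, and $\sqrt m\,\rho_m\le7\sqrt n\,\rho_n$ for $m\le n$. In particular, $\rho_n\ge1/(14\sqrt n)$.

(b) Every source satisfies $\mathbb E\|(P_n-Q_n)-(P-Q)\|\le2\rho_n$.

(c) Let $g_{s+1}$ maximize the average payoff on the first $s$ pairs to within $s^{-1/2}$. Then, on every source, $\mathbb E|\hat\mu_n-D(\nu)|\le C\rho_n$ and $\mathbb ER_n/n\le C\rho_n$.

A *prior* $\Pi$ is the law of a random source. Let $\Pi^n$ be the law of $n$ pairs from a single source drawn from $\Pi$.

**Definition 2 (Resolution).** $\Delta_n$ is the supremum of all $\Delta$ for which there are a number $\theta$ and priors $\Pi_+,\Pi_-$ with
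$$D\ge\theta+\Delta\quad\Pi_+\text{-a.s.},\qquad D\le\theta\quad\Pi_-\text{-a.s.},\qquad \mathrm{TV}(\Pi_+^n,\Pi_-^n)\le\tfrac1{10}.$$

To bound $\Delta_n$ from below, fix any distribution $P_0$ and let $x_1,x_2,\dots$ be i.i.d. from it. For real $m>0$, put
$$\varphi(m)=\mathbb E\Big\|\sum_{l=1}^{\mathrm{Poi}(m)}\varepsilon_l\delta_{x_l}\Big\|,\qquad \psi(m)=\sup_{0<d\le m}\frac{\varphi(d)}{\sqrt d}.$$
In the next two lemmas, $n\ge n_0$ and $q=\lceil2\log_2n\rceil$.

**Lemma 2 (Frequently sampled atoms).** $\psi(n/q)\le Cq^2\sqrt n\,\Delta_n$.

This is the main step, and its proof is the chain described in the Introduction. It handles perturbations on fewer than $n$ points. The next lemma passes to more than $n$ points.

**Lemma 3 (Rarely sampled atoms).** If $N>0$ and $y:=48qn/N\le1/14$, then
$$\frac{\varphi(N)}N\le C\Delta_n+\frac{7\,\psi(6y^2N)}{\sqrt N}.$$

Write $\tilde n=\lceil n\log^4(en)\rceil$.

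**Theorem 1 (Estimation of an arbitrary IPM).** Under Assumptions 1 and 2, for every $n\ge1$,
$$c\,\rho_{\tilde n}\le\Delta_n\le3\,\mathcal E_n\le C\rho_n .$$
In particular, $\mathcal E_n\ge c\rho_n/\log^2(en)$.

The upper bound is attained by the running average of Lemma 1(c), and also by the plug-in estimate. The constants do not depend on $\mathcal G$, so the class may vary with $n$.

**Theorem 2 (Identification of the best source).** Under Assumptions 1 and 2, the following hold for $0<L\le1/16$ and $0<\alpha\le1/4$.

- *Achievability:* If $n_{\mathcal G}(L/16)<\infty$, the proposed procedure is $(L,\alpha)$-correct, and
$$T^*(K,L,\alpha)\le CK\Big(n_{\mathcal G}(L/16)+\frac{\log(1/\alpha)}{L^2}\Big).$$
- *Converse:* With $m=n_{\mathcal G}(CL)$,
$$T^*(K,L,\alpha)\ge cK\Big(\frac{m}{\log^4(em)}+\frac{\log(1/\alpha)}{L^2}\Big),$$
and $T^*=\infty$ if $m=\infty$.
- *Cost of exploration:* Suppose that $\rho_{\tilde n}\ge CL$. For every selection policy and every $t\le Kn/20$, some instance with $r\ge L$ has
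$$\mathbb P(A_t=a^*)\le\frac1K+\frac3{20}.$$

The theorems are proved in Appendices C and D. The last statement is a converse to the selection guarantee of [2, Lemma 2]. A regret condition is needed even by policies that never compute a witness.

For nonparametric rates, a single logarithm suffices.

**Corollary 1 (Polynomial regret).** Suppose that $\rho_m\asymp m^{-\beta}$ with $0<\beta<1/2$. Then $\mathcal E_n\gtrsim(n\log(en))^{-\beta}$. For $L,\alpha$ as in Theorem 2,
$$\frac{L^{-1/\beta}}{\log(1/L)}+\frac{\log(1/\alpha)}{L^2}\ \lesssim\ \frac{T^*(K,L,\alpha)}K\ \lesssim\ L^{-1/\beta}+\frac{\log(1/\alpha)}{L^2}.$$
The implied constants depend only on $\beta$ and on those in the hypothesis.

For Lipschitz functions on $[0,1]^d$ with $d\ge3$, we have $\beta=1/d$ and recover the lower bound $(n\log n)^{-1/d}$ of [12]. The corollary shows that this bound follows from the convergence rate alone.

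**Remark 1 (A logarithm is necessary).** Total variation on $m$ symbols has $\rho_n\asymp\min\{1,\sqrt{m/n}\}$, yet it can be estimated to any fixed accuracy from $O(m/\log m)$ pairs [10]. Thus the exponent $4$ in $\tilde n$ cannot be lowered below $1$.

**Remark 2 (Testing can be much cheaper).** In the same example, fix a small $L$. Repeating the test of [8] on each source detects a difference with $O(Km^{2/3}\log(K/\alpha))$ samples, with both error probabilities at most $\alpha$. Identification needs $Km^{1-o(1)}$ samples. An efficient test of the global null may therefore stop long before the best source can be found.

## V. Conclusion

For every bounded function class, finding the most informative source costs as much as driving the regret below the gap on all $K$ sources, up to logarithmic factors and a constant change in the gap. This justifies ranking sources by the payoffs of learned witnesses. The result is a worst-case statement, and our hard sources have atoms, so faster ranking may be possible under assumptions on the densities. We have not determined the best logarithmic exponent in Theorem 1, which lies between $1$ and $4$.

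## Appendix

Appendix A constructs the priors. Appendices B to E prove the results in the order stated. Appendix F contains an interpolation bound and the published results that we use.

### A. Random sources

Choose $x,x'$ with $\omega:=\|\delta_x-\delta_{x'}\|\ge1/2$, and put $B_p=p\delta_x+(1-p)\delta_{x'}$. For $0\le h\le1/2$, the source
$$\nu^h=(B_{1/2+h},B_{1/2})$$
has distance $h\omega$. Since $\mathrm{KL}(B_{1/2+h}\|B_{1/2})\le4h^2$, Pinsker's inequality with $h=1/(15\sqrt n)$ gives
$$\Delta_n\ge\frac1{30\sqrt n}\qquad\text{for all }n\ge1.\tag{1}$$

Now fix $P_0$ and $n\ge n_0\ge200$. A *design* is a finite, finitely supported measure $\Lambda$ on $[0,\infty)^2$ that is invariant under $(u,v)\mapsto(v,u)$. Draw a Poisson process $\{(u_l,v_l)\}$ with intensity $\Lambda$, attach i.i.d. locations $x_l\sim P_0$, and set
$$\Xi=\sum_l(u_l-v_l)\delta_{x_l},\qquad F(\Lambda)=\mathbb E\|\Xi\|.$$
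Adding two designs adds independent symmetric random measures, so
$$F(\Lambda)\le F(\Lambda+\Lambda')\le F(\Lambda)+F(\Lambda').\tag{2}$$

Call a design *admissible* if
$$\int u\,d\Lambda\le n,\qquad\int(u-v)^2d\Lambda\le n,\qquad\Big(\int|u-v|\,d\Lambda\Big)^2\int u^2d\Lambda\le n^3.$$
For such a design, let $b=3n-\int u\,d\Lambda\ge2n$. For nonnegative integers $(i,j)\ne(0,0)$, define
$$f_\Lambda(i,j)=\int e^{-u-v}\frac{u^iv^j}{i!\,j!}\,d\Lambda+b\,\mathbf 1\{i+j=1\}.$$

**Lemma 4 (Comparison of designs).** If $\Lambda,\Lambda'$ are admissible and $\sum_{i,j}|f_\Lambda-f_{\Lambda'}|\le1/100$, then $F(\Lambda)-F(\Lambda')\le Cn\Delta_n$.

*Proof.* Define the random measures
$$\eta_1=bP_0+\sum_lu_l\delta_{x_l},\qquad\eta_2=bP_0+\sum_lv_l\delta_{x_l}.$$
Their masses $M_1,M_2$ are at least $2n$ and have mean $3n$. The prior attached to $\Lambda$ is the law of $(P,Q)=(\eta_1/M_1,\eta_2/M_2)$.

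*The samples are close.* Given $\eta_1,\eta_2$, draw independent Poisson samples with these intensities. Atom $l$ contributes a cluster with $\mathrm{Poi}(u_l)$ copies of $x_l$ in the first sample and $\mathrm{Poi}(v_l)$ copies in the second. The term $bP_0$ contributes clusters of size one.

By the marking theorem, the unconditional numbers of clusters of each type $(i,j)$ are independent Poisson variables with means $f_\Lambda(i,j)$. Given these numbers, the cluster locations are i.i.d. from $P_0$. Hence the laws of the Poisson samples under the two designs are within $1/100$ in total variation.

Given $\eta_1,\eta_2$, each sample has fewer than $n$ points with probability at most $2/n$, by Chebyshev's inequality. Otherwise, ordering each sample at random and keeping its first $n$ points gives $n$ pairs from $(P,Q)$. The two laws of $n$ pairs are therefore within $1/100+8/n$.

*The distance concentrates.* We have $P-Q=\big(\Xi-(M_1-M_2)Q\big)/M_1$. With $F=F(\Lambda)$, it follows that
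$$\Big|D-\frac F{3n}\Big|\le\frac{|M_1-M_2|}{4n}+\frac{\big|\|\Xi\|-F\big|}{2n}+\frac{F\,|M_1-3n|}{6n^2}.$$
Adding one atom changes $\|\Xi\|$ by at most $|u-v|/2$, so Lemma 6(a) gives $\mathrm{Var}\|\Xi\|\le n/4$. Also,
$$\mathbb E(M_1-M_2)^2\le n,\qquad\mathrm{Var}\,M_1=\int u^2d\Lambda,\qquad F\le\tfrac12\int|u-v|\,d\Lambda .$$
Admissibility now yields $\mathbb E|D-F/(3n)|\le n^{-1/2}$.

Condition each prior on the event that this deviation is at most $100/\sqrt n$. The event has probability at least $0.99$, so the conditioned laws of $n$ pairs are within $0.03+8/n\le0.1$. Therefore
$$\frac{F(\Lambda)-F(\Lambda')}{3n}\le\Delta_n+\frac{200}{\sqrt n},$$
and (1) completes the proof. ∎

### B. Proof of lemmas in the paper

#### 1) Proof of Lemma 1

Monotonicity follows by writing $P_{n+1}-Q_{n+1}$ as the average of its leave-one-pair-out versions.

For the second claim in (a), fix pairs $(x_i,y_i)_{i\le m}$. Let $z_1,\dots,z_{2m}$ be the pooled list, and let $P$ be uniform on it. Draw $I_1,\dots,I_n$ independently and uniformly from $[2m]$, and put $S_i=\sum_j\varepsilon_j\mathbf 1\{I_j=i\}$. The law of $(S_i)$ is invariant under coordinatewise sign changes. Symmetrization and Jensen's inequality give
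$$\begin{aligned}n\rho_n&\ge\mathbb E\Big\|\sum_{i\le2m}S_i(\delta_{z_i}-P)\Big\|\ge\mathbb E|S_1|\cdot\mathbb E\Big\|\sum_{i\le2m}\varepsilon_i(\delta_{z_i}-P)\Big\|\\&\ge\frac{\mathbb E|S_1|}2\,\mathbb E\Big\|\sum_{i\le m}\varepsilon_i(\delta_{x_i}-\delta_{y_i})\Big\|.\end{aligned}$$
With $v=n/(2m)\ge1/2$, we have $\mathbb ES_1^2=v$ and $\mathbb ES_1^4\le v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|S_1|\ge\sqrt{v/5}$. Averaging over pairs drawn from any source with equal distributions yields $\sqrt n\rho_n\ge\sqrt m\rho_m/(2\sqrt{10})$. Two-point distributions show that $\rho_1\ge1/2$, which finishes (a).

Part (b) follows from $\mathbb E\|P_n-P\|\le\rho_n$, which is Jensen's inequality.

For (c), the conditional mean payoff of $g_{s+1}$ is at most $D(\nu)$. It falls short by at most $2\|(P_s-Q_s)-(P-Q)\|+s^{-1/2}$. The centered payoffs are martingale differences with variance at most one. Hence, by (a) and (b),
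$$\mathbb E|\hat\mu_n-D(\nu)|\le\frac1{\sqrt n}+\frac2n+\frac1n\sum_{s=1}^{n-1}\big(4\rho_s+s^{-1/2}\big)\le C\rho_n.$$
The regret bound follows from this and (b). ∎

In the next two proofs, put
$$\sigma=\frac1{48q},\qquad Z=\{1,2\}\cup\{4i^2:1\le i\le q\},$$
and let $(\ell_z)_{z\in Z}$ be the Lagrange basis polynomials for the nodes $Z$. Then $\sigma z\le q/12$ on $Z$, $q\ge12$, and $2^{-q}\le n^{-2}$. Superscripts $+$ and $-$ denote positive and negative parts.

#### 2) Proof of Lemma 2

If $d\le1$, then $\varphi(d)/\sqrt d\le1/2$ and (1) suffices. Fix $1<d\le n/q$.

For a finite, finitely supported measure $\gamma$ on $[0,\infty)$, let $\{y_l\}$ be a Poisson process with intensity $\gamma$, and define
$$\Phi(\gamma)=\mathbb E\Big\|\sum_l\varepsilon_l\sqrt{y_l}\,\delta_{x_l}\Big\|,\qquad V(\gamma)=\int y\,d\gamma .$$
As in (2), $\Phi$ is monotone in $\gamma$. Start from $\gamma_0=d\,\delta_1$, so that $\Phi(\gamma_0)=\varphi(d)$. Put $\kappa=1/(28q)$ and $J=\lceil\log_2d\rceil\le q$.

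*Step 1: the chain.* We construct $\gamma_1,\dots,\gamma_J$ with
$$\operatorname{supp}\gamma_j\subseteq[2^j,\ 4q^2\,2^j/\kappa],\qquad V(\gamma_j)\le(1+14\kappa)^jd\le2d.\tag{3}$$
Given $\gamma_j$, let $t=2^{j+1}$ and $t_z=tz/\kappa$. For $y\in[t/2,t)$ and any polynomial $p$ of degree at most $q$, interpolation at the nodes $t$ and $(t_z)_{z\in Z}$ gives
$$p(y)=w(y)p(t)+\sum_zw_z(y)p(t_z),\qquad w_z(y)=\ell_z\Big(\frac{\kappa y}t\Big)\frac{y-t}{t_z-t}.\tag{4}$$
The last fraction has absolute value at most $\kappa$. Lemma 5 gives $\sum_z|w_z(y)|\le14\kappa$, and so $w(y)=1-\sum_zw_z(y)\ge0$. Define the nonnegative measures
$$\chi_j=\int_{y<t}y\sum_z\frac{w_z^-(y)}{t_z}\,\delta_{t_z}\ \gamma_j(dy),$$
$$\gamma_{j+1}=\gamma_j|_{[t,\infty)}+\int_{y<t}y\Big(\frac{w(y)}t\,\delta_t+\sum_z\frac{w_z^+(y)}{t_z}\,\delta_{t_z}\Big)\gamma_j(dy).$$
By (4) with $p(y)=y^{k-1}$, the measures $\gamma_j+\chi_j$ and $\gamma_{j+1}$ have equal moments of orders $k=1,\dots,q$. In particular,
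$$V(\gamma_{j+1})=V(\gamma_j)+V(\chi_j)\le(1+14\kappa)V(\gamma_j),$$
which proves (3).

*Step 2: each link gives two admissible designs.* Both measures are supported in $[t/2,4q^2t/\kappa]$ and have $V\le2d$. Their masses are therefore at most $m:=4d/t$. Add mass at $0$ so that each has mass exactly $m$. This leaves $\Phi$ unchanged and also matches the moments of order zero.

Let $\lambda=n/m\ge q/2$, and rescale $y$ to $s=\sigma\kappa y/t\in[0,q/12]$. Send the mass at $y$, in equal halves, to the two points
$$(u,v)=\big(\lambda\pm\sqrt{\lambda s},\ \lambda\mp\sqrt{\lambda s}\big)\in[0,2\lambda]^2.$$
This turns $\gamma_j+\chi_j$ and $\gamma_{j+1}$ into designs $\Lambda$ and $\Lambda'$. Each satisfies
$$\int u=n,\qquad\int(u-v)^2\le2\sigma\kappa n,\qquad\int u^2\le4\lambda^2m.$$
By Cauchy–Schwarz, $(\int|u-v|)^2\int u^2\le8\sigma\kappa n^3$, so both are admissible. Since $|u-v|=\sqrt{n\sigma\kappa y/d}$,
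$$F(\Lambda)=\sqrt{\frac{n\sigma\kappa}d}\;\Phi(\gamma_j+\chi_j),\qquad F(\Lambda')=\sqrt{\frac{n\sigma\kappa}d}\;\Phi(\gamma_{j+1}).\tag{5}$$

*Step 3: the designs are indistinguishable.* Let $I,I'$ be independent $\mathrm{Poi}(\lambda)$ variables, and write
$$G_\zeta=\big(1+\zeta/\sqrt\lambda\big)^{I}\big(1-\zeta/\sqrt\lambda\big)^{I'}=\sum_kH_k\zeta^k.$$
Relative to the law of $(I,I')$, the counts of an atom with parameter $s$ have density
$$\tfrac12\big(G_{\sqrt s}+G_{-\sqrt s}\big)=\sum_kH_{2k}s^k.$$
For complex $\zeta$, the Poisson generating function gives $\mathbb E|G_\zeta|^2=e^{2|\zeta|^2}$. Cauchy's formula on the circle $|\zeta|^2=k$ then gives $\mathbb E|H_{2k}|\le(e/k)^k$.

The two designs have the same $b$, and the same moments of $s$ up to order $q$. Hence
$$\sum|f_\Lambda-f_{\Lambda'}|\le\sum_{k>q}\Big(\frac ek\Big)^km\Big(\frac q{12}\Big)^k\le m2^{-q}\le\frac2n\le\frac1{100}.$$

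*Step 4: summing over the chain.* Monotonicity, Lemma 4 and (5) give
$$\Phi(\gamma_j)\le\Phi(\gamma_j+\chi_j)\le\Phi(\gamma_{j+1})+Cq\sqrt{nd}\,\Delta_n.$$
The last measure $\gamma_J$ is supported on $y\ge d$. Because $|g|\le1/2$,
$$\Phi(\gamma_J)\le\frac12\int\sqrt y\,d\gamma_J\le\frac{V(\gamma_J)}{2\sqrt d}\le\sqrt d .$$
Summing over the $J\le q$ links yields $\varphi(d)/\sqrt d\le1+Cq^2\sqrt n\,\Delta_n$. The first term is absorbed by (1). ∎

#### 3) Proof of Lemma 3

Let $U(m,s)=\frac m2(\delta_{(s,0)}+\delta_{(0,s)})$, so that $F(U(m,s))=s\varphi(m)$. Put $s_0=n/N=\sigma y$ and $m_z=Ny^2\ell_z(y)/z^2$, and define
$$\Lambda=U(N,s_0)+\sum_zU(m_z^-,\sigma z),\qquad\Lambda'=\sum_zU(m_z^+,\sigma z).$$
By Lemma 5,
$$Ns_0+\sum_z|m_z|\sigma z\le n(1+14y)\le2n,\qquad Ns_0^2+\sum_z|m_z|(\sigma z)^2\le15ns_0\le\frac n4 .$$
Thus both designs are admissible.

Let $\mu_k=Ns_0^k-\sum_zm_z(\sigma z)^k$. Interpolating $y^{k-2}$ shows that $\mu_k=0$ for $2\le k\le q$. For $k>q$, the second bound above gives $|\mu_k|\le n(q/12)^k$.

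The values of $b$ for the two designs differ by $-\mu_1/2$, which cancels the term $k=1$ when the exponential is expanded. Therefore, for $i\ge1$,
$$(f_\Lambda-f_{\Lambda'})(i,0)=\frac12\sum_{k\ge\max\{i,2\}}\frac{(-1)^{k-i}\mu_k}{i!\,(k-i)!}.$$
The same formula holds at $(0,i)$, and all other entries vanish. Using $k!\ge(k/e)^k$,
$$\sum|f_\Lambda-f_{\Lambda'}|\le\sum_{k>q}\frac{2^k|\mu_k|}{k!}\le n\sum_{k>q}\Big(\frac e6\Big)^k\le\frac1n .$$
So Lemma 4 applies.

By (2), $F(\Lambda)\ge n\varphi(N)/N$. Since $|m_z|\le6y^2N$, (2) and Lemma 5 also give
$$F(\Lambda')\le\psi(6y^2N)\sum_z\sigma z\sqrt{|m_z|}\le\frac{7n}{\sqrt N}\,\psi(6y^2N).$$
Dividing the conclusion of Lemma 4 by $n$ proves the claim. ∎

### C. Proof of Theorem 1

For an integer $N$, we have $\mathbb P(\mathrm{Poi}(N)\ge N)\ge1/2$. The expected norm of a sum with independent signs is nondecreasing in the number of terms. By symmetrization,
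$$\rho_N\le\frac2N\sup_{P_0}\mathbb E\Big\|\sum_{l\le N}\varepsilon_l\delta_{x_l}\Big\|\le4\sup_{P_0}\frac{\varphi(N)}N.\tag{6}$$

Take $N=\tilde n$ in Lemma 3. Then $y=O(\log^{-3}n)$ and $6y^2N=O(n/\log^2n)$. After increasing $n_0$, we have $y\le1/14$ and $6y^2N\le n/q$ for $n\ge n_0$. Lemmas 2 and 3 give, for every $P_0$,
$$\frac{\varphi(N)}N\le C\Delta_n\Big(1+q^2\sqrt{n/N}\Big)\le C\Delta_n .$$
With (6), this proves $\rho_{\tilde n}\le C\Delta_n$. For $n<n_0$, the same bound follows from (1) and $\rho_{\tilde n}\le1$.

Next, take priors as in Definition 2. For any estimate $\hat D$, the quantities $(\theta+\Delta-\hat D)^+$ and $(\hat D-\theta)^+$ sum to at least $\Delta$. The average errors under the two priors thus sum to at least $0.9\Delta$, so $\Delta_n\le3\mathcal E_n$.

Finally, Lemma 1(c) gives $\mathcal E_n\le C\rho_n$, and Lemma 1(a) gives $\rho_{\tilde n}\ge c\rho_n/\log^2(en)$. ∎

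### D. Proof of Theorem 2

#### 1) Achievability

On source $a^*$, let $W=\|(P_{n_1}-Q_{n_1})-(P-Q)\|$. Lemma 1 gives $\mathbb EW\le L/8$. Each of the $2n_1$ observations changes $W$ by at most $1/n_1$, so McDiarmid's inequality gives
$$\mathbb P(W>3L/16)\le e^{-n_1L^2/256}\le\alpha/2.$$
Outside this event, the mean payoff of $\hat g_{a^*}$ is at least $D(\nu_{a^*})-2W-L/8\ge D(\nu_{a^*})-L/2$. Section III and Lemma 6(b) then give correctness and the bound on $\tau$.

#### 2) Converse

Suppose that $\Delta_n>L$, and take priors $\Pi_\pm$ with separation at least $L$. Under $\mathbb P_0$, draw all sources independently from $\Pi_-$. Under $\mathbb P_k$, draw source $k$ from $\Pi_+$ instead. Then $a^*=k$ and $r\ge L$ almost surely under $\mathbb P_k$.

Generate the pairs of each source in advance, to be read in order, and let $T=Kn/20$. Let $E_k$ be the event that, by time $T$, the procedure either requests pair $n+1$ of source $k$ or stops and outputs $k$. On every path, $\sum_k\mathbf 1_{E_k}\le T/n+1$. Hence some $k$ has $\mathbb P_0(E_k)\le1/20+1/K$.

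The event $E_k$ depends on source $k$ only through its first $n$ pairs. Therefore
$$\mathbb P_k(\tau\le T,\ \hat a=k)\le\mathbb P_k(E_k)\le\frac1K+\frac3{20}\le\frac{13}{20}.\tag{7}$$
A correct procedure outputs $k$ with $\mathbb P_k$-probability at least $3/4$. Thus $\mathbb P_k(\tau>T)\ge1/10$, and
$$\Delta_n>L\quad\Longrightarrow\quad T^*(K,L,\alpha)\ge Kn/200.\tag{8}$$

Let $m=n_{\mathcal G}(CL)$ with $C$ large, and take $n=\lfloor m/(2\log^4(em))\rfloor$. If $n\ge1$, then $\tilde n<m$, so $\rho_{\tilde n}>CL$. Theorem 1 gives $\Delta_n>L$, and (8) gives the first term of the converse. If $n=0$, that term is bounded by a constant and is absorbed in the second. If $m=\infty$, (8) applies to every $n$.

For the second term, we may assume that the procedure has finite worst-case expected stopping time. Use the instance $(\nu^{2L},\nu^0,\dots,\nu^0)$ from Appendix A. For $k\ge2$, compare it with the instance in which source $k$ is replaced by $\nu^{4L}$. Both have gap at least $L$, and their best sources differ. Since $\mathrm{KL}(B_{1/2}\|B_{1/2+4L})\le64L^2$, Lemma 6(c) shows that source $k$ is sampled at least $cL^{-2}\log(1/\alpha)$ times in expectation on the first instance. Summing over $k$ and combining with (8) proves the converse.

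#### 3) Cost of exploration

The hypothesis and Theorem 1 give $\Delta_n>L$. Inequality (7) did not use correctness, so it applies to the procedure that follows the given policy up to time $t$ and outputs $A_t$. Since $\mathbb P_k$ is an average over instances with $r\ge L$ and $a^*=k$, one of them satisfies the claim. ∎

### E. Proof of Corollary 1

Here constants may depend on $\beta$ and on those in the hypothesis. For an integer $k\ge1$, centering at $P_0$ and symmetrizing give
$$\mathbb E\Big\|\sum_{l\le k}\varepsilon_l\delta_{x_l}\Big\|\le k\rho_k+\frac{\sqrt k}2\le Ck^{1-\beta}.$$
By Jensen's inequality, $\varphi(m)\le Cm^{1-\beta}$, and so $\psi(m)\le Cm^{1/2-\beta}$. Lemma 3 and (6) yield
$$cN^{-\beta}\le C\Delta_n+Cy^{1-2\beta}N^{-\beta}.$$
Take $N=\lceil48qn/y_0\rceil$ with $y_0$ a small constant. The last term is then at most half the left side, so $\Delta_n\gtrsim(n\log(en))^{-\beta}$. Small $n$ are covered by (1).

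The bound on $\mathcal E_n$ follows from Theorem 1. For the lower bound on $T^*$, apply (8) with $n=\lfloor cL^{-1/\beta}/\log(1/L)\rfloor$, treating $n=0$ as before, and combine it with the second term of the converse. The upper bound follows from Theorem 2. ∎

### F. Technical lemmas

**Lemma 5 (Interpolation weights).** For $y\in[0,1]$,
$$\max_{z\in Z}|\ell_z(y)|\le6,\qquad\sum_{z\in Z}|\ell_z(y)|\le14,\qquad\sum_{z\in Z}|\ell_z(y)|^{1/2}\le7.$$

*Proof.* All nodes are at least $1$, so $|\ell_z(y)|\le|\ell_z(0)|=\prod_{z'\ne z}z'/|z'-z|$.

For $z=4i^2$, the other nodes of this form contribute
$$\prod_{j\le q,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(q!)^2}{(q-i)!\,(q+i)!}\le2.$$
The nodes $1$ and $2$ contribute $2/((4i^2-1)(4i^2-2))\le1/(3i^4)$. Hence $|\ell_{4i^2}(y)|\le i^{-4}$.

For the remaining nodes, the inequality $\prod_i(1-u_i)\ge1-\sum_iu_i$ gives
$$|\ell_1(0)|\le\frac2{1-\pi^2/24}<6,\qquad|\ell_2(0)|\le\frac1{1-\pi^2/12}<6.$$
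Summing these bounds proves the lemma. ∎

**Lemma 6 (Published results).**

(a) *Poisson Poincaré inequality* [21, Theorem 18.7]. For a Poisson process $\eta$ with intensity $\Lambda$ and a square-integrable functional $h$,
$$\mathrm{Var}\,h(\eta)\le\mathbb E\int\big(h(\eta+\delta_\xi)-h(\eta)\big)^2\Lambda(d\xi).$$

(b) *Median elimination* [19]. Given $K$ arms with i.i.d. rewards in $[-1,1]$ and $u,\alpha\in(0,1/2]$, one can find an arm whose mean is within $u$ of the best, with probability at least $1-\alpha$, using at most $CKu^{-2}\log(1/\alpha)$ samples.

(c) *Change of measure* [20, Lemma 1]. Suppose that two bandit instances differ only at arm $k$, whose laws are $\pi$ and $\pi'$, mutually absolutely continuous. Suppose that their best arms differ, and that on both a procedure stops almost surely and errs with probability at most $\alpha<1/2$. Then its number $N_k$ of samples from arm $k$ satisfies, on the first instance,
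$$\mathbb E[N_k]\,\mathrm{KL}(\pi\|\pi')\ge\log\frac1{2.4\alpha}.$$
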